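\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\outp}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\Pu}{P_{Ju}^{\perp}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title[Injectivity of Magnitudes of Frame Coefficients]{Injectivity of Magnitudes of Frame Coefficients: A Short Proof in the Complex Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Balan characterized the frames of a finite-dimensional complex Hilbert space whose coefficient magnitudes determine every vector up to phase. His criteria are a nuclear norm estimate, a rank condition, and a uniform bound on a family of quadratic forms. We give a short, self-contained proof of the whole theorem, with the optimal constant. It uses one lemma, which comes down to the orthogonality of the diagonals of a rhombus.
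\end{abstract}

\maketitle

{\bf AMS (MOS) Subject Classification Numbers}: 15A29, 42C15

{\bf Key words:} Frame, phase retrieval, nuclear norm, Lipschitz bounds

\section{Introduction}

Let $\{f_1,\dots,f_m\}$ be a frame of an $n$-dimensional complex Hilbert space $H$. The phase retrieval problem, posed for frames in \cite{BCE06}, asks whether the numbers $|\ip{x}{f_k}|$ determine each $x\in H$ up to a scalar of modulus one.

The main theorem of Balan's paper \cite[Theorem 3.1]{Bal16} gives three conditions equivalent to this property. The Lipschitz and Cramer-Rao bounds of that paper are built on it. The rank condition was found independently in \cite{BCMN14} and extended to Hermitian measurements in \cite{WX19}. The nuclear norm estimate has recently been revisited in \cite{PHH25} and \cite{NPSY26}.

Our purpose is to simplify the proof. We show directly that the nuclear norm of $\frac12(uv^*+vu^*)$ is $\norm{u}$ times the distance from $v$ to the line $\R iu$. This formula is due to Balan, who obtained it by solving for the eigenvalues. Read as a distance, it identifies the kernel in the rank condition and shows that the two inequalities of the theorem coincide. It then remains only to minimize a polynomial over a compact set.

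Section \ref{sec2} fixes notation and compares the argument with earlier ones. Section \ref{sec3} states and proves the theorem. Section \ref{sec4} derives the optimal Lipschitz bounds and shows by an example why uniformity of the constant needs proof. Conclusions are in section \ref{sec5}. None of our proofs depends on a cited result.

\section{Background\label{sec2}}

\subsection{Problem Definition and Notations}

The scalar product of $H$ is linear in its first argument. Write $x\sim y$ if $y=zx$ with $|z|=1$, and set
\[
\hat H=H/\!\sim,\qquad \alpha:\hat H\to\R^m,\qquad \alpha(x)=\big(|\ip{x}{f_k}|^2\big)_{1\le k\le m}.
\]
Let $uv^*$ be the operator $x\mapsto\ip{x}{v}u$, and let $F_k=f_kf_k^*$. For self-adjoint $T$, the nuclear norm $\norm{T}_1$ is the sum of the moduli of the eigenvalues, and $\Ac(T)\in\R^m$ has coordinates $\ip{F_k}{T}=\tr(F_kT)=\ip{Tf_k}{f_k}$. Then
\begin{equation}\label{eq:lift}
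\alpha(x)=\Ac(xx^*),\qquad\quad x\sim y\iff xx^*=yy^*,
\end{equation}
where the implication from right to left follows by comparing ranges and traces. The symmetric outer product $\outp{u}{v}=\frac12(uv^*+vu^*)$ is $\R$-bilinear, and expanding gives
\begin{equation}\label{eq:pol}
4\outp{u}{v}=(u+v)(u+v)^*-(u-v)(u-v)^*,\qquad \outp{u}{iu}=0.
\end{equation}

Let $H_\R$ be $H$ viewed as a real space of dimension $2n$, with scalar product $\ip{u}{v}_\R=\re\ip{u}{v}$, and let $Ju=iu$. (In \cite{Bal16} a conjugation is used to build an isometric copy of this space inside $H\times H$. We identify the vector $\xi={\bf j}(u)$ of that copy with $u$.) Note that $\ip{u}{Jv}_\R=\im\ip{u}{v}$. So for $u\ne0$ the orthogonal complement of $Ju$ in $H_\R$ consists of the vectors $w$ with $\ip{u}{w}$ real. The orthogonal projection $\Pu$ onto it satisfies, by Pythagoras,
\begin{equation}\label{eq:pyth}
\norm{u}^2\norm{\Pu v}^2=\norm{u}^2\norm{v}^2-(\im\ip{u}{v})^2.
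\end{equation}

Finally, define operators on $H_\R$ by
\[
\Phi_ku=\ip{u}{f_k}_\R f_k+\ip{u}{Jf_k}_\R Jf_k=\ip{u}{f_k}f_k,\qquad
R(u)v=\sum_{k=1}^m\ip{v}{\Phi_ku}_\R\,\Phi_ku.
\]
Since $\ip{v}{\Phi_ku}_\R=\re(\ip{u}{f_k}\ip{f_k}{v})=\ip{F_k}{\outp{u}{v}}$, the symmetric operator $R(u)$ has quadratic form
\begin{equation}\label{eq:Q}
Q(u,v):=\ip{R(u)v}{v}_\R=\sum_{k=1}^m\big(\re(\ip{u}{f_k}\ip{f_k}{v})\big)^2=\norm{\Ac(\outp{u}{v})}^2.
\end{equation}
In particular $R(u)\ge0$, so its kernel is $\{v: Q(u,v)=0\}$.

\subsection{Existing Results}

The numbers (1)--(4) below refer to the conditions of Theorem \ref{main}. The linearization (\ref{eq:lift}) comes from \cite{BBCE09}, and its use as a test of injectivity from \cite{HMW13} and \cite{BCMN14}.

The proof in \cite{Bal16} describes the differences $xx^*-yy^*$ through cones of operators of bounded signature (Lemmas 3.6 and 3.7 of the arXiv version). It finds the eigenvalues of $T=\outp{u}{v}$ from $\tr T$ and $\tr T^2$ (Lemma 3.8), and it transfers operators and traces to $H_\R$ (Lemma 3.14). It uses compactness twice, the second time together with the continuity of eigenvalues.

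Parts of the theorem have shorter proofs.
\begin{itemize}
\item In \cite[Theorem 4]{BCMN14} and \cite[Theorem 2.2]{WX19}, (1)$\Leftrightarrow$(3) is proved by polarization and a fractional linear change of variable in the equation $u+v=z(u-v)$. We use the same polarization. These statements do not include (2) or (4).
\item The closest work is that of Peng, Han and Huang. In \cite[Theorem 2.1]{PHH25} they express the lower Lipschitz constant as an infimum over unit vectors $u,v$ with real scalar product, which is our set $K$ below. In their Corollary 2.3 they use that $u+v\perp u-v$ for such pairs. They take the formula for the nuclear norm as an input, from \cite{BD21}. Related reductions to orthogonal pairs appear in \cite{AAFG22} and in \cite[Theorems 1.8 and 1.11]{NPSY26}, where stability is deduced from injectivity for operator measurements.
\item The lecture notes \cite[Theorem 4.2]{BalNotes} quote the norm formula and compare the two quadratic forms in (4) at each fixed point. The constant obtained in this way may depend on the point; see subsection \ref{sub:example}.
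\end{itemize}

Thus the ingredients we use are known, and our contribution is their order. The orthogonality $u+v\perp u-v$, which \cite{PHH25} applies after the norm formula, already proves that formula. The formula in turn replaces the fractional linear computation. Signature cones, the trace equations, the transfer lemma and the continuity of eigenvalues are then not needed.

\section{Analysis Results\label{sec3}}

\begin{thm}[{\cite[Theorem 3.1]{Bal16}}]\label{main}
For a frame $\{f_1,\dots,f_m\}$ of $H$, these four conditions are equivalent.
\begin{enumerate}
\item $\alpha$ is injective on $\hat H$.
\item For some $a_0>0$ and all $u,v\in H$,
\begin{equation}\label{eq:two}
\sum_{k=1}^m|\ip{F_k}{\outp{u}{v}}|^2\ge a_0\norm{\outp{u}{v}}_1^2,
\end{equation}
or, written out,
\begin{equation}\label{eq:twob}
\sum_{k=1}^m\big(\re(\ip{u}{f_k}\ip{f_k}{v})\big)^2\ge a_0\big[\norm{u}^2\norm{v}^2-(\im\ip{u}{v})^2\big].
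\end{equation}
\item $\rank R(u)=2n-1$ for all nonzero $u\in H_\R$.
\item For some $a_0>0$ and all nonzero $u\in H_\R$, as quadratic forms on $H_\R$,
\begin{equation}\label{eq:four}
R(u)\ge a_0\norm{u}^2\Pu.
\end{equation}
\end{enumerate}
\end{thm}

We prove this in subsection \ref{sub:proof}. The proof also yields the constant.

\begin{remark}\label{rem}
The same values of $a_0$ are admissible in (2) and (4). The largest one is
\begin{equation}\label{eq:K}
a_0^{opt}=\min_KQ,\qquad K=\{(u,w):\ \norm{u}=\norm{w}=1,\ \ip{u}{w}\in\R\}.
\end{equation}
Since $R(u)\ge0$ and $R(u)Ju=0$, this is the minimum over $\norm{u}=1$ of the second smallest eigenvalue of $R(u)$.
\end{remark}

\subsection{Analysis of the symmetric outer product}

\begin{lemma}\label{lem}
Let $u,v\in H$ with $u\ne0$, and let $w=\Pu v$. Then
\[
\outp{u}{v}=\outp{u}{w}\qquad\text{and}\qquad\norm{\outp{u}{v}}_1=\norm{u}\,\norm{w}.
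\]
\end{lemma}

{\bf Proof of Lemma \ref{lem}}

The first identity holds because $v-w\in\R iu$ and $\outp{u}{iu}=0$. For the second we may assume $w\neq0$ and, after scaling, $\norm{u}=\norm{w}=1$. As $\ip{u}{w}$ is real,
\[
\ip{u+w}{u-w}=1-\ip{u}{w}+\ip{w}{u}-1=0.
\]
Hence $4\outp{u}{w}=(u+w)(u+w)^*-(u-w)(u-w)^*$ is already in diagonal form, and its nuclear norm is $\norm{u+w}^2+\norm{u-w}^2=4$. \hfill$\Box$

\subsection{Proof of Theorem \ref{main}\label{sub:proof}}
\mbox{}

(1)$\Rightarrow$(3). Let $u\ne0$. By (\ref{eq:lift}), (\ref{eq:pol}) and (\ref{eq:Q}), a vector $v$ lies in $\ker R(u)$ exactly when $\alpha(u+v)=\alpha(u-v)$. By injectivity this means $u+v\sim u-v$, that is, $\outp{u}{v}=0$. By Lemma \ref{lem} this means $v\in\R iu$. So $R(u)$ has rank $2n-1$.

\smallskip
(3)$\Rightarrow$(4). For $u\neq0$ the kernel of $R(u)$ is a line. It contains $iu$ because $\outp{u}{iu}=0$, so it contains no unit vector orthogonal to $iu$ in $H_\R$. Thus the polynomial $Q$ is positive on the compact set $K$ of (\ref{eq:K}), and $a_0=\min_KQ>0$. For any $v$, put $w=\Pu v$. Lemma \ref{lem} and homogeneity give
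\[
Q(u,v)=Q(u,w)\ge a_0\norm{u}^2\norm{w}^2,
\]
which is (\ref{eq:four}). No larger constant is possible, as a minimizing pair in $K$ shows.

\smallskip
(4)$\Leftrightarrow$(2). Let $u\ne0$. By (\ref{eq:pyth}), (\ref{eq:Q}) and Lemma \ref{lem}, each of (\ref{eq:two}), (\ref{eq:twob}) and (\ref{eq:four}) says that $Q(u,v)\ge a_0\norm{u}^2\norm{\Pu v}^2$ for all $v$. For $u=0$, both sides of (\ref{eq:two}) and (\ref{eq:twob}) vanish.

\smallskip
(2)$\Rightarrow$(1). If $\alpha(x)=\alpha(y)$, then $\Ac$ annihilates $xx^*-yy^*=\outp{x+y}{x-y}$. By (\ref{eq:two}) this operator is zero, so $x\sim y$. \hfill$\Box$

\section{Stability Bounds\label{sec4}}

The proof of Theorem \ref{main} is complete. This section records a consequence and a limitation.

\subsection{Lipschitz bounds}

The differences $xx^*-yy^*$ are precisely the operators $\outp{u}{v}$. By Lemma \ref{lem}, those of nuclear norm one are precisely the $\outp{u}{w}$ with $(u,w)\in K$. Therefore
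\[
\left\{\frac{\norm{\alpha(x)-\alpha(y)}^2}{\norm{xx^*-yy^*}_1^2}\ :\ x\not\sim y\right\}=Q(K).
\]
Also $\max_KQ=\max_{\norm{u}=1}\norm{R(u)}$, because $R(u)\geq 0$ and $R(u)Ju=0$. Taking the extreme values of $Q$ on $K$ recovers Balan's stability theorem.

\begin{thm}[{\cite[Theorem 4.1]{Bal16}}]
If $\alpha$ is injective, then for all $x,y\in H$,
\[
A_0\norm{xx^*-yy^*}_1\le\norm{\alpha(x)-\alpha(y)}\le B_0\norm{xx^*-yy^*}_1,
\]
with optimal constants $A_0=(a_0^{opt})^{1/2}>0$ and $B_0=\max_{\norm{u}=1}\norm{R(u)}^{1/2}$.
\end{thm}

\subsection{Uniformity of the lower bound\label{sub:example}}

One might try to shorten the proof further by noting only that, for each $u$, the forms $Q(u,\cdot)$ and $\norm{\outp{u}{\cdot}}_1^2$ have the same kernel. That reasoning applies equally to signals in any real subspace $V\subset H$, and \cite[Theorem 4.2]{BalNotes} (arXiv version) asserts in this generality that injectivity implies (\ref{eq:twob}) for $u,v\in V$. The following example shows that the general assertion fails, so a comparison of kernels is not enough.

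Let $H=\C^3$ and $V=\C\times\R\times\R$, and take the orthonormal basis
\[
b_1=e_1,\qquad b_2=(e_2+ie_3)/\sqrt2,\qquad b_3=(e_2-ie_3)/\sqrt2.
\]
Let the frame consist of the vectors $b_j$, $b_j+b_l$ and $b_j+ib_l$ $(j<l)$, with $b_1+b_2$ left out. The equation $\Ac(T)=0$ says that, in this basis, all entries of $T$ vanish except for $T_{12}=T_{21}\in\R$. Hence $\ker\Ac=\R\outp{b_1}{b_2}$.

Suppose $x,y\in V$ and $\alpha(x)=\alpha(y)$, so that $xx^*-yy^*=t\outp{b_1}{b_2}$ for some real $t$. If $t\ne0$, comparing ranges shows that $x$ and $y$ span the complex plane $\C b_1+\C b_2$. This is impossible, since that plane meets $V$ only in $\C e_1$. So $x\sim y$, and injectivity holds on $V$.

Now let $u=e_1-\varepsilon e_3$ and $v=ie_1+\varepsilon e_2$, with $\varepsilon>0$. Both lie in $V$, and $v-iu=\sqrt2\,\varepsilon b_2$. Thus, as $\varepsilon\to0$,
\[
\frac{\norm{\Ac(\outp{u}{v})}}{\norm{\outp{u}{v}}_1}
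=\frac{\norm{\Ac(\outp{u}{b_2})}}{\norm{\outp{u}{b_2}}_1}
\longrightarrow\frac{\norm{\Ac(\outp{b_1}{b_2})}}{\norm{\outp{b_1}{b_2}}_1}=0.
\]
No $a_0>0$ works on $V$. The step of our proof that is unavailable here is the passage to $K$, because $\Pu v$ need not lie in $V$.

\section{Conclusions\label{sec5}}

Removing from $v$ its component along $iu$ leaves $\outp{u}{v}$ unchanged, and after scaling the polarization identity diagonalizes this operator. This one normalization gives the nuclear norm, the kernel of $R(u)$, and a compact set on which the optimal constants are attained. Balan's four conditions then follow from one another in a single cycle.

\end{document}
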